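# A short proof that random log-depth decision trees are learnable under the uniform distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson and Servedio proved that, in each of three models, a random decision tree of logarithmic depth can be learned as a decision tree from uniform random examples, in polynomial time and with any inverse polynomial failure probability. We give a short, self-contained proof of this theorem using a simpler algorithm. A single union bound covers all three models. The hypothesis computes the target exactly, and the proof applies even if the shape and leaf bits of the target are chosen adversarially and only its variables are random.

**Keywords:** PAC learning, decision trees, Fourier analysis, average-case analysis

## 1 Introduction

Whether decision trees can be learned efficiently from random examples is one of the oldest questions in learning theory. Ehrenfeucht and Haussler [3] showed how to learn trees of size $s$ over $n$ variables in time $n^{O(\log s)}$, and there is evidence against a polynomial bound. Blum *et al.* [2] ruled one out for statistical query algorithms, even under the uniform distribution. Vardi [14] recently ruled one out for distribution-free learning, assuming subexponential hardness of learning with errors.

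More is possible when the problem is relaxed. With membership queries and the uniform distribution, Kushilevitz and Mansour [9] obtained polynomial time, and Blanc *et al.* [1] obtained almost polynomial time with a tree as the hypothesis. From random examples alone, Hancock [4] learned trees in which each variable occurs a bounded number of times under the uniform distribution. Kalai and Teng [8] learned arbitrary polynomial-size trees under randomly perturbed product distributions.

Jackson and Servedio [7] instead made the target random. For three distributions over trees of depth $O(\log n)$ and any polynomial $p$, they gave a polynomial time algorithm that uses uniform examples and outputs an accurate decision tree with probability at least $1-1/p(n)$. Results of the same kind were later proved for random monotone DNF by Jackson *et al.* [6] and Sellie [12], and for random DNF by Sellie [13]. Those results concern independently chosen terms, whereas the paths of a tree share long prefixes. We know of no earlier proof of the decision tree theorem other than the original one.

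### 1.1 Our approach and results

We reprove the theorem of Jackson and Servedio from one property of random trees: *once two paths have separated, they share fewer than $k$ further variables*, where $k$ is a constant. For any tree with this property, the Fourier coefficients of order $k$ and $k+1$ reveal a variable that lies in every monomial of highest degree. Branching on that variable lowers the degree and preserves the property. After $O(\log n)$ steps the degree is below $k$, and only a constant number of relevant variables remain.

The simplification comes from the fact that this property survives every restriction. The proof in [7] must show that a variable passing its root test almost surely lies on every path. This takes recurrences for the number of paths avoiding a variable, with further work for each model. It must also show that restricting such a variable leaves trees that are again nearly random. Finally, it calls Hancock's algorithm for the last $\frac12\log n$ levels. We need none of these steps, and the only results we use without proof are Parseval's identity and Hoeffding's inequality.

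Our Theorem 8 gives the full learning guarantee of Theorems 18, 21 and 24 of [7], with our algorithm in place of their **LearnTree**. (Theorem numbers refer to the manuscript of November 30, 2004.) It is stronger in two respects: the hypothesis has no error, and the shape and leaf bits of the target may be arbitrary.

Several ingredients come from earlier work. The plan of finding a substitute for the root by a Fourier test and then recursing is from [7]. The expansion (1) below and the exact recovery of coefficients by rounding are from [9], as used in [7]. Lemma 4 is due to Nisan and Szegedy [10]. The idea that a constant number of variables identifies a term of a random formula underlies [6, 12, 13], and like Sellie we isolate a deterministic condition that almost all targets satisfy. Low-order coefficients also serve as witnesses for high-order ones in [8]. For read-once trees, the lack of cancellation between subtrees is familiar (see, e.g., [11, Appendix E.2]). What we add is the condition in Definition 1, its Fourier consequence in Lemma 2, and the resulting branching rule.

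Section 2 fixes notation and describes the models. Section 3 proves the Fourier lemmas, and Section 4 uses them to analyze the algorithm. Section 5 treats random trees and proves the main theorem. Section 6 lists some open questions.

## 2 Preliminaries

A *decision tree* over $x_1,\dots,x_n$ is a rooted binary tree in which each internal node queries a variable and has one child for each answer $\pm1$. Each leaf $\ell$ carries a bit $b_\ell\in\{-1,1\}$. The tree computes the function that maps $x\in\{-1,1\}^n$ to the bit at the leaf that $x$ reaches. As in [7], all trees are *non-redundant*: no path queries a variable twice.

We identify variables with their indices, and write $A(v)$ for the set of variables queried at proper ancestors of a node $v$. The *height* of a tree is the largest value of $|A(\ell)|$ over its leaves. In the convention of [7], a tree of height $d+1$ has *depth* $d$. The *shape* of a tree is the tree with all variables and leaf bits erased.

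The three models of [7] are as follows.

- In the *uniform* model $\mathcal T^U_{d,n}$, all non-redundant trees of depth at most $d$ are equally likely.
- In the *complete* model $\mathcal T^C_{d,n}$, the shape is complete of depth $d$. The variables form a uniformly random non-redundant labeling, and the leaf bits are independent fair signs.
- The *balanced* model $\mathcal T^B_{d,n}$ is like the complete model, except that each pair of sibling leaves independently receives $(1,-1)$ or $(-1,1)$ with equal probability.

We call a distribution over trees *randomly labeled* if, conditioned on the shape and the leaf bits, all non-redundant assignments of variables to the internal nodes are equally likely. Each of the three models is randomly labeled by its definition.

The learner has an oracle $EX(f,\mathcal U)$ that returns independent pairs $\langle x,f(x)\rangle$ with $x$ uniform in $\{-1,1\}^n$. We use Hoeffding's inequality [5] in the following form. The average of $m$ independent copies of a random variable with values in $[-M,M]$ differs from its mean by $\tau$ or more with probability at most $2\exp(-m\tau^2/(2M^2))$.

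Every $f:\{-1,1\}^n\to\mathbb R$ has a unique expansion $f=\sum_S\hat f(S)x^S$, where $x^S=\prod_{j\in S}x_j$ and $\hat f(S)=E[f(x)x^S]$. Parseval's identity says that $E[f^2]=\sum_S\hat f(S)^2$. The *degree* $\deg f$ is the largest size of a set $S$ with $\hat f(S)\ne0$. We write $f_{i\leftarrow b}$ for $f$ with $x_i$ fixed to $b$, still viewed as a function on $\{-1,1\}^n$. We abbreviate $S\cup\{i\}$ to $S+i$, and call a set of size $k$ a *$k$-set*. Throughout, $k$ is a positive integer and $\log$ has base 2.

## 3 Fourier properties of divergent decision trees

Let $T$ be a tree computing $f$. For a leaf $\ell$ and $j\in A(\ell)$, let $s_{\ell,j}$ be the value of $x_j$ on the path to $\ell$. The indicator of reaching $\ell$ is $\prod_{j\in A(\ell)}(1+s_{\ell,j}x_j)/2$. Expanding these products gives

$$\hat f(S)=\sum_{\ell\,:\,S\subseteq A(\ell)} b_\ell\,2^{-|A(\ell)|}\prod_{j\in S}s_{\ell,j}. \tag{1}$$

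In particular, if $T$ has height at most $h$, then $\deg f\le h$ and every coefficient is an integer multiple of $2^{-h}$.

**Definition 1** *A tree is $k$-divergent if, for any two distinct leaves with lowest common ancestor $u$, fewer than $k$ variables are queried strictly below $u$ on both of their paths.*

If $T$ is $k$-divergent, then $f_{i\leftarrow b}$ is computed by a $k$-divergent tree of no greater height. To see this, replace each node querying $x_i$ by its subtree for the answer $b$. Any two surviving leaves keep their lowest common ancestor, and their paths can only lose queries.

The next lemma is the main step of the proof. It says that a large monomial behaves like its last $k$ variables.

**Lemma 2** *Let $f$ be computed by a $k$-divergent tree with root variable $x_r$. Suppose that $|S|\ge k$ and $\hat f(S)\neq0$. Then:*

*(a) $\hat f(S+r)\ne0$.*

*(b) There is a $k$-set $B\subseteq S$ such that $|\hat f(B+i)|=|\hat f(S+i)|$ for all $1\le i\le n$. In particular, taking $i\in B$ shows that $\hat f(B)\ne0$.*

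**Proof:** By (1), some leaf $\ell_0$ has $S\subseteq A(\ell_0)$. Let $B$ consist of the last $k$ members of $S$ queried on the path to $\ell_0$. Let $v$ be the node of this path that queries the first of these $k$ variables. Thus $S\setminus B\subseteq A(v)$.

Every leaf $\ell$ with $B\subseteq A(\ell)$ lies below $v$. Otherwise the lowest common ancestor $u$ of $\ell$ and $\ell_0$ would be a proper ancestor of $v$. By non-redundancy, no member of $B$ is queried at or above $u$. Both paths would therefore query all of $B$ strictly below $u$, contradicting $k$-divergence.

It follows that

$$|\hat f(R\cup Q)|=|\hat f(R)|\qquad\text{whenever } R\supseteq B \text{ and } Q\subseteq A(v). \tag{2}$$

Indeed, every leaf $\ell$ in the sum (1) for $R$ lies below $v$ and so has $Q\subseteq A(\ell)$. Hence the sums for $R$ and $R\cup Q$ range over the same leaves. Corresponding terms differ by the sign $\prod_{j\in Q\setminus R}s_{\ell,j}$, which is the same for all leaves below $v$.

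Part (b) is (2) with $R=B+i$ and $Q=S\setminus B$. Part (a) is immediate if $r\in S$. If $r\notin S$, then $v$ is not the root, so $r\in A(v)$, and we apply (2) with $R=S$ and $Q=\{r\}$. ■

Call $i$ a *pivot* of $f$ if $\hat f(B+i)\ne0$ for every $k$-set $B$ with $\hat f(B)\neq0$. This condition involves only coefficients of order $k$ and $k+1$.

**Corollary 3** *Let $f$ be computed by a $k$-divergent tree, and suppose that $\deg f\ge k$. Then $f$ has a pivot, and $\hat f(B)\ne0$ for some $k$-set $B$. Moreover, $\deg f_{i\leftarrow b}<\deg f$ for every pivot $i$ and both values of $b$.*

**Proof:** The root variable is a pivot by Lemma 2(a). Let $S$ be any set of size $\deg f$ with $\hat f(S)\ne0$, and let $B$ be given by Lemma 2(b), so that $\hat f(B)\ne0$. If $i$ is a pivot, then $|\hat f(S+i)|=|\hat f(B+i)|\ne0$, and the maximality of $|S|$ forces $i\in S$. Thus $x_i$ lies in every monomial of highest degree, and fixing it lowers the degree. ■

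For degrees below $k$ we use a slightly weakened form of a bound from [10]. We include its standard proof.

**Lemma 4 (Nisan and Szegedy)** *A function $f:\{-1,1\}^n\to\{-1,1\}$ of degree at most $k$ depends on at most $k2^k$ variables.*

**Proof:** The function $g_i=(f_{i\leftarrow1}-f_{i\leftarrow-1})/2=\sum_{S\ni i}\hat f(S)x^{S\setminus\{i\}}$ takes values in $\{-1,0,1\}$. Suppose that $f$ depends on $x_i$, and let $x^R$ be a monomial of highest degree in $g_i$. Its coefficient is unchanged by any assignment to the variables outside $R$. So each such assignment has a completion on which $g_i\ne0$, and $E[g_i^2]\ge2^{-|R|}\ge2^{-k}$. On the other hand, Parseval's identity gives $\sum_iE[g_i^2]=\sum_S|S|\hat f(S)^2\le k$. ■

## 4 The algorithm for learning divergent decision trees

The algorithm **PivotTree** appears in Figure 1. We first analyze it with exact coefficients, and then show how to obtain them from examples.

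---

**PivotTree**$(g)$

1. Obtain $\hat g(S)$ for all $S$ with $|S|\le k+1$.
2. **if** $\hat g(B)\ne0$ for some $k$-set $B$, let $i$ be the least pivot of $g$;
3. **else if** $\hat g(S)\ne0$ for some $S$ with $0<|S|<k$, let $i$ be the least index in any such $S$;
4. **else return** a leaf with bit $\hat g(\emptyset)$.
5. **return** the tree that queries $x_i$ and has subtree **PivotTree**$(g_{i\leftarrow b})$ for each answer $b$.

*Figure 1: Learning a $k$-divergent tree.*

---

**Lemma 5** *Let $f$ be computed by a $k$-divergent tree of height at most $h$. Given exact coefficients, **PivotTree**$(f)$ returns a tree of height at most $D=h+k2^k$ that computes $f$.*

**Proof:** Every function $g$ in the recursion is a restriction of $f$, so it is computed by a $k$-divergent tree of height at most $h$. By Corollary 3, line 2 applies exactly when $\deg g\ge k$. In that case a pivot exists and both restrictions have smaller degree. Since $\deg f\le h$ and restriction never raises the degree, each branch of the recursion begins with at most $h$ uses of line 2, after which the degree stays below $k$.

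From then on, line 1 supplies every nonzero coefficient of $g$. So line 3 selects a variable on which $g$ depends, unless $g$ is constant, in which case line 4 returns its value. By Lemma 4, line 3 is used at most $k2^k$ times on the branch.

Each leaf of the output thus carries the value of $f$ on all inputs that reach it. The output is non-redundant because $g$ always depends on the variable selected. ■

**Theorem 6** *There is an algorithm that takes $n,h,k$, a number $\eta\in(0,1)$ and the oracle $EX(f,\mathcal U)$, and runs in time $\mathrm{poly}(n^k,2^D,\log(1/\eta))$, where $D=h+k2^k$. If $f$ is computed by a $k$-divergent tree of height at most $h$, then with probability at least $1-\eta$ it outputs a decision tree that computes $f$ exactly.*

**Proof:** Consider a call in the exact run of Lemma 5. Its argument $g$ is obtained from $f$ by an assignment $\rho$ to $t\le D$ variables. If $S$ contains one of these variables, then $\hat g(S)=0$. Otherwise

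$$\hat g(S)=E\left[\,2^t\cdot\mathbf 1[x\text{ agrees with }\rho]\cdot f(x)\,x^S\,\right].$$

By (1), this number is a multiple of $2^{-h}$. We implement line 1 by averaging the bracketed quantity over a sample of $m$ examples and rounding to the nearest such multiple. By Hoeffding's inequality with $M=2^D$ and $\tau=2^{-h-1}$, the result is wrong with probability at most $2\exp(-m/(8\cdot4^{h+D}))$.

The exact run is determined by $f$ alone, and it asks for at most $N=2^{D+1}(n+1)^{k+1}$ coefficients. Take $m=\lceil8\cdot4^{h+D}\ln(2N/\eta)\rceil$. With probability at least $1-\eta$ the sample gives all of these coefficients correctly, and then the actual run coincides with the exact one.

To make the time bound hold for every target and sample, we abort if line 2 finds no pivot, if line 4 finds a value other than $\pm1$, or if a branch is about to fix more than $D$ variables. ■

## 5 Learning random decision trees in all three models

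The next lemma is our only use of the randomness of the target.

**Lemma 7** *Let $T$ be drawn from a randomly labeled distribution over trees of height at most $h<n$. Then*

$$\Pr[T\text{ is not $k$-divergent}]\le4^h\left(\frac{h^2}{n-h}\right)^k.$$

**Proof:** Condition on the shape and the leaf bits. A node with $j$ proper ancestors has exactly $n-j$ legal labels, however those ancestors are labeled. We may therefore generate the uniform labeling one node at a time, in any order that puts parents before children, choosing each label uniformly among the legal ones.

Fix distinct leaves $\ell,\ell'$ with lowest common ancestor $u$. Label the path to $\ell$ first. Then label the internal nodes strictly below $u$ on the path to $\ell'$, of which there are at most $h$. Given all earlier choices, each of these nodes receives a label in $A(\ell)$ with probability at most $h/(n-h)$. The probability that at least $k$ of them do so is thus at most $\binom hk(h/(n-h))^k\le(h^2/(n-h))^k$. There are at most $4^h$ pairs of leaves. ■

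The main theorem now follows by choosing $k$.

**Theorem 8** *Fix a constant $c>0$ and a polynomial $p$ with $p(n)\ge1$ for all $n\geq 1$. There is a $\mathrm{poly}(n)$ time algorithm with the following guarantee for every $n$ and every $0\le d\le c\log n$. Let $T$ be drawn from $\mathcal T^U_{d,n}$, $\mathcal T^C_{d,n}$, $\mathcal T^B_{d,n}$, or any other randomly labeled distribution over trees of depth at most $d$, and let $f$ be the function it computes. Given $n$, $d$ and $EX(f,\mathcal U)$, the algorithm outputs a decision tree that computes $f$ exactly, with probability at least $1-1/p(n)$ over $T$ and the examples.*

*In particular, for every $\delta>1/p(n)$ and every $\epsilon>0$, the output is an $\epsilon$-approximation of $f$ under the uniform distribution with probability at least $1-\delta$.*

**Proof:** Put $h=d+1$, so that $4^h\le4n^{2c}$. Choose positive constants $C$ and $n_0$, depending only on $c$ and $p$, such that for all $n\ge n_0$,

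$$h<n,\qquad \frac{h^2}{n-h}\le n^{-1/2},\qquad 8p(n)\le n^C.$$

For $n\ge n_0$, let $k=\lceil4c+2C\rceil$. By Lemma 7, $T$ fails to be $k$-divergent with probability at most

$$4n^{2c-k/2}\le4n^{-C}\le\frac1{2p(n)}.$$

For $n<n_0$, let $k=n$. Every tree is $n$-divergent, since the variable at a node is not queried again below it.

Now run the algorithm of Theorem 6 with $\eta=1/(2p(n))$. The total failure probability is at most $1/p(n)$. Since $k$ is bounded by a constant, $2^D=O(n^c)$ and the running time is polynomial in $n$. ■

## 6 Conclusions and Future Work

Random log-depth trees are learnable because their paths have little in common after they separate, and random variables alone are enough to ensure this. The proof leaves several questions open:

- As in [7], the polynomial bounding the running time depends on $p$. Is there an algorithm whose running time is a fixed polynomial in $n$ and $1/\delta$ for each $c$?
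- Lemma 4 puts a constant factor that is doubly exponential in $k$ into our bounds. How far can this be reduced with an equally short analysis?
- Can the method handle randomly labeled trees of polynomial size and unrestricted depth? Their nonzero coefficients can be exponentially small, so the pivot test would have to tolerate estimation error.
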